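# Minimal Treatment Embeddings for Partial Identification Learning of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification learning with $k$ categorical treatments places the treatments at the vertices of a regular simplex in $\mathbb R^{k-1}$ and minimizes a penalized softmax surrogate of the worst-case risk. We determine how far the dimension of this embedding can be reduced, for global minimizers and for losses that are Hölder of order $\beta\le 1$ in $d$ covariates. Under a Sobolev penalty with weight $\lambda$ and integer order $t\ge2$, $t>d/2$, an explicit embedding in $\mathbb R^4$ has excess risk at most of order $\lambda^{\beta/(\beta+2t)}$, up to logarithms, for every $k$ and $d$. No embedding has a better worst-case exponent, including the simplex. For $k\ge5$, every embedding in $\mathbb R^3$ has worst-case excess risk at least of order $\lambda^{\beta/(3\beta+2t)}$. A sharpened oracle inequality carries these results to samples of size $n$, for all small $\lambda\ge1/n$, when the identification bounds are estimated accurately enough. For Lipschitz constrained learners and the $q$-th moment of the regret, we find the exact exponent of every embedding. The least dimension that matches the simplex is then $\min\{k-1,\,2\lceil q\beta\rceil+2,\,2d+2\}$. The constants depend on $k$, and all lower bounds are realized by sharp instrumental variable bounds.

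## 1 Introduction

An individualized treatment rule (ITR) maps the covariates of a patient to one of several treatments. Under unmeasured confounding, an instrumental variable (IV) typically bounds the mean outcome of each treatment without identifying it [2, 3]. One can then look for the rule with the smallest worst-case risk, as Pu and Zhang [4] and Cui [5] did for two treatments.

Hruza et al. [1] consider $k$ unordered treatments. Following the angle-based approach [6], they put the treatments at the vertices of a regular simplex in $\mathbb R^{k-1}$, learn a map $f$ from the covariates to this latent space, and recommend the vertex best aligned with $f(x)$. The map minimizes a penalized softmax average of the worst-case losses. They prove an oracle inequality, without a rate for its regularization error, and they describe the $k-1$ latent coordinates as minimal on the basis of a count of degrees of freedom.

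That count is correct if all distributions over treatments must be represented. A learner only needs to reach good treatments, and at a single covariate value $k$ points on a circle are enough. The difficulty comes from continuity: between two good treatments, $f$ may have to pass through harmful ones. With $d$ covariates, $d+1$ decision regions can meet at a point, so one might expect the required dimension to grow with $k$ and $d$.

In this paper we show that, for expected risk and Hölder losses of order $\beta\le1$, four dimensions attain the same worst-case exponent as the simplex. With at least five treatments, three dimensions do not. Criteria that put more weight on badly treated patients need more dimensions, as the following table shows. Exponents are measured in the penalty weight or in the Lipschitz constant.

| Criterion | Learner | Least dimension matching the simplex |
|---|---|---|
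| Expected regret | Sobolev penalty or Lipschitz constraint | $\min\{k-1,4\}$ |
| $q$-th moment of the regret | Lipschitz constraint | $\min\{k-1,2\lceil q\beta\rceil+2,2d+2\}$ |
| Softmax regret, uniformly in $x$ | Any continuous $f$ | $\min\{k-1,2d+2\}$ |

The lower bounds in the first two rows concern the deterministic rule that the learner returns, and not only its surrogate risk.

Previous work on low-dimensional output layers is mainly pointwise in the covariates. Convex surrogates calibrated for $k$-class classification need $k-1$ dimensions [7], and polytope embeddings of lower dimension can be consistent under low-noise conditions [8]. Closest to our setting, Grivas et al. [9] use a trigonometric layer to represent sparse label sets, and Zucchet et al. [10] use neighborly polytopes to study the dimension that a softmax layer needs for ambiguous predictions. The polytope facts that we use are classical [11, 12]. Our contribution is to determine how much neighborliness a rule needs when it must vary regularly over a covariate space. The construction borrows randomly shifted grids [13] and covers by separated cubes [14]. The trade-off between points and lines in our last lower bound is analogous to that between defects and their connections in harmonic maps [15].

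Section 2 describes the setting. Section 3 introduces the embeddings and the main construction, and Section 4 gives the rates and lower bounds. Section 5 discusses limitations. Auxiliary lemmas and proofs are in Appendices A and B.

## 2 Problem Setup

### 2.1 Notation

The covariates $X$ take values in $\mathcal X=[0,1]^d$, and the treatments form the set $\mathcal A=\{1,\dots,k\}$ with $k\ge2$. We write $|\cdot|$ for the Euclidean norm. An **embedding** $W$ consists of $k$ distinct unit vectors $w_1,\dots,w_k\in\mathbb R^r$. A map $f:\mathcal X\to\mathbb R^r$ induces a rule and softmax weights,

$$
g_f(x)=\arg\max_{a}\langle w_a,f(x)\rangle,\qquad
p_a(x,f)=\frac{e^{\langle w_a,f(x)\rangle}}{\sum_b e^{\langle w_b,f(x)\rangle}},
$$

with ties broken by a fixed ordering. We call $\langle w_a,f(x)\rangle$ the score of $a$.

Positive constants $c,C$ may depend on $d,k,W$ and on the fixed parameters $\beta,t,q,K$ introduced below. They never depend on the loss, the distribution of $X$, the sample size or the tuning parameters.

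### 2.2 Partial Identification

Let $[L_a(x),U_a(x)]$ be bounds on the conditional mean outcome under treatment $a$. The worst-case loss of [1] and its **regret** are

$$
\mathcal L(x,a)=\max_{b\ne a}U_b(x)-L_a(x),\qquad
\Delta(x,a)=\mathcal L(x,a)-\min_b\mathcal L(x,b).
$$

The minimax rule $g^*(x)$ selects a treatment with regret zero.

**Assumption 1 (Hölder loss).** For some $\beta\in(0,1]$ and all $x,x',a$, we have $|\mathcal L(x,a)|\le1$ and $|\mathcal L(x,a)-\mathcal L(x',a)|\le\|x-x'\|_\infty^\beta$.

The range $\beta\le1$ is natural here. Sharp IV bounds are maxima and minima of linear functions of observable probabilities, so they generally have kinks even when these probabilities are smooth. Our lower bounds use losses with values in $[0,1/4]$. By Lemma A.1, each such loss arises from the sharp bounds in a $k$-arm trial with noncompliance.

**Definition 2.1.** For $q\in[1,\infty)$, let

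$$
\mathcal E_q(f)=\mathbb E\,\Delta(X,g_f(X))^q,\qquad
\mathcal S_q(f)=\mathbb E\sum_a p_a(X,f)\,\Delta(X,a)^q .
$$

Thus $\mathcal E_1$ is the excess worst-case risk of the rule, and $\mathcal S_1$ is the excess surrogate risk of [1]. As observed there, the selected treatment has weight at least $1/k$. Hence, for every embedding,

$$
\mathcal E_q(f)\le k\,\mathcal S_q(f). \tag{1}
$$

## 3 Neighborly Multicategory Embedding

### 3.1 Exposed Sets

**Definition 3.1.** A nonempty set $I\subseteq\mathcal A$ is **exposed** if there is $v_I\in\mathbb R^r$ with

$$
\langle w_a-w_b,v_I\rangle\ge \mathbf 1\{b\notin I\}\qquad\text{for all }a\in I,\ b\in\mathcal A .
$$

The **neighborliness** $\nu=\nu(W)$ is the largest $j$ such that all nonempty sets of at most $j$ treatments are exposed. We put $\nu=\infty$ if all nonempty sets are exposed.

Moving in the direction $v_I$ mixes the treatments in $I$ and suppresses all others. The following facts are classical [11, 12].

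**Proposition 1.**

(i) Every embedding has $\nu\ge1$, and the regular simplex has $\nu=\infty$.

(ii) With $\vartheta_a=2\pi a/k$, the embedding

$$
w_a=j^{-1/2}(\cos\vartheta_a,\sin\vartheta_a,\dots,\cos j\vartheta_a,\sin j\vartheta_a)\in\mathbb R^{2j} \tag{2}
$$

has $\nu\ge j$.

(iii) If $r\le k-2$, then $\nu\le\lfloor r/2\rfloor$.

In particular, four dimensions expose all pairs for every $k$, whereas three dimensions cannot when $k\ge5$.

### 3.2 Approximation by Nested Cells

For $j\in\{1,2,\dots,\infty\}$, define

$$
\gamma_q(j)=\begin{cases}\min\Big\{\beta,\ \dfrac{j\beta}{1+q\beta}\Big\},& j\le d,\\[2mm] \beta,& j>d.\end{cases}
$$

**Theorem 1.** Suppose that Assumption 1 holds, and let $X$ have any distribution on $\mathcal X$. Let $1\le j\le\min\{\nu,d+1\}$ and $0<\delta\le1/2$. There is a smooth $f$ such that

$$
\mathcal S_q(f)\le C\,\delta^{q\gamma_q(j)}\log^j(1/\delta),\qquad
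\sup_x|\partial^\alpha f(x)|\le C_\alpha\,\delta^{-|\alpha|}\log(1/\delta)
$$

for every multi-index $\alpha$. If $j=d+1$, then also $\sum_ap_a(x,f)\Delta(x,a)^q\le C\delta^{q\beta}$ at every $x$.

The central case is $j=2$ and $q=1$, where the exponent is $\beta$ for every $d$. We subdivide the covariate space dyadically and give each cube the treatment that is optimal at its center. Adjacent cubes are separated by thin corridors, in which the treatment of a larger cube is retained. Every boundary then separates just two treatments, so only pairs need to be exposed.

At side length $h\ge\delta$, the corridors occupy a fraction of about $\delta/h$ of the space and have regret about $h^\beta$. The product is at most $\delta^\beta$, so each scale is affordable. For larger $j$, we superimpose $j-1$ independently shifted systems of corridors.

## 4 Theoretical Properties

### 4.1 The Kernel Learner

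Fix an integer $t\ge2$ with $t>d/2$. Let $\mathcal F$ be the Sobolev space of maps $\mathcal X\to\mathbb R^r$ with norm $\|f\|^2=\sum_{|\alpha|\le t}\int|\partial^\alpha f|^2$. This is a reproducing kernel Hilbert space, equivalent to that of a Matérn kernel. Up to an additive constant, the population objective of [1] is

$$
J_\lambda(f)=\mathcal S_1(f)+\lambda\|f\|^2 .
$$

Its minimum is attained, because balls are weakly compact and weak convergence implies pointwise convergence. The minimum equals the sum of the approximation and regularization errors in [1, Corollary 1].

**Theorem 2.** The following statements hold for all sufficiently small $\lambda>0$.

(a) If $\nu\ge2$, then under Assumption 1 and for any distribution of $X$, every minimizer $f_\lambda$ satisfies

$$
\mathcal E_1(f_\lambda)\le k\min J_\lambda\le C\lambda^{\beta/(\beta+2t)}\log^2(1/\lambda).
$$

(b) Let $X$ be uniform, fix $K\ge1$, and put

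$$
\kappa=\frac{\beta}{\beta+2t}\ \text{ if }\nu\ge2,\qquad \kappa=\frac{\beta}{3\beta+2t}\ \text{ if }\nu=1 .
$$

There is a loss, depending on $\lambda$ and satisfying Assumption 1, such that every $f\in\mathcal F$ with $J_\lambda(f)\le K\min J_\lambda+c\lambda^\kappa$ has $\mathcal E_1(f)\ge c\lambda^\kappa$.

By Proposition 1, the optimal exponent is therefore attained in dimension $\min\{k-1,4\}$ and in no smaller dimension.

We next turn to finite samples. As in [1], let $\hat{\mathcal L}$ be estimated on a separate sample, and put

$$
\rho_n=\mathbb E\max_a|\hat{\mathcal L}(X,a)-\mathcal L(X,a)|.
$$

Given i.i.d. covariates $X_1,\dots,X_n$, let $\hat f$ be a measurable global minimizer over $\mathcal F$ of

$$
\frac1n\sum_{i=1}^n\sum_ap_a(X_i,f)\hat{\mathcal L}(X_i,a)+\lambda\|f\|^2 .
$$

**Theorem 3.** If $|\mathcal L|\le1$, then for every embedding and every $\lambda>0$,

$$
\mathbb E\,J_\lambda(\hat f)\le15\min J_\lambda+30\rho_n+C\xi_n(\lambda),\qquad
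\xi_n(\lambda)=\frac1n+\big(n\lambda^{d/2t}\big)^{-2t/(2t-d)} .
$$

For $\lambda\ge1/n$ we have $\xi_n(\lambda)\le2/n$. In this function class, the term $(n\lambda)^{-1/2}$ of [1] thus improves to $1/n$, at the price of a constant factor on the regularization error. The argument is in the spirit of optimistic rates for smooth nonnegative losses [16].

**Corollary 1.**

(a) Let $\nu\ge2$ and $\lambda=n^{-(\beta+2t)/(\beta+d)}$. Under Assumption 1 and for large $n$,

$$
\mathbb E\,\mathcal E_1(\hat f)\le C\big(n^{-\beta/(\beta+d)}\log^2n+\rho_n\big).
$$

(b) For small $\lambda$, uniform $X$ and the loss of Theorem 2(b) with $K=30$, we have $\mathbb E\,\mathcal E_1(\hat f)\ge c\lambda^\kappa$ whenever $\rho_n+\xi_n(\lambda)\le c\lambda^\kappa$.

When the true bounds are supplied, the condition in (b) holds for all small $\lambda\ge1/n$. This covers the range in which the estimation term of [1] vanishes. If $\nu=1$, the condition also holds for the $\lambda$ in (a) and large $n$.

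### 4.2 Higher Moments of the Regret

Corridors treat a few patients poorly, so a criterion that penalizes large regrets should require more dimensions. Let $\mathcal F_B$ be the compact class of maps with $\sup|f|\le B$ and Euclidean Lipschitz constant at most $B$. Let $f_B$ be any minimizer of $\mathcal S_q$ over $\mathcal F_B$.

**Theorem 4.** Let $X$ be uniform and $\gamma=\gamma_q(\nu)$. For all sufficiently large $B$,

$$
c\,B^{-\gamma}(\log B)^{-C}\ \le\ \sup_{\mathcal L}\ \mathcal E_q(f_B)^{1/q}\ \le\ C\,B^{-\gamma}(\log B)^{C},
$$

where the supremum is over losses satisfying Assumption 1.

**Proposition 2.** If $\nu>d$, then every loss satisfying Assumption 1 has

$$
\inf_{f\text{ continuous}}\ \sup_x\sum_ap_a(x,f)\Delta(x,a)=0 .
$$

If $\nu\le d$, this infimum is positive for some loss satisfying Assumption 1.

**Corollary 2.** The least dimension in which some embedding attains the exponent $\gamma=\beta$ in Theorem 4 is

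$$
\min\{k-1,\ 2\lceil q\beta\rceil+2,\ 2d+2\}.
$$

The least dimension in which the infimum in Proposition 2 always vanishes is $\min\{k-1,2d+2\}$.

### 4.3 Dependence on the Number of Treatments

**Remark 4.1.** The vectors $w_a$ enter Theorem 1 only through $\Lambda=\max_{|I|\le j}|v_I|$. For $j=2$, we can take $\Lambda\le2$ for the simplex and $\Lambda=O(k^4)$ for (2). In dimension $O(\log k)$, random sign vectors give an embedding with $|\langle w_a,w_b\rangle|\le1/6$ for $a\neq b$. Then $v_I=2\sum_{a\in I}w_a$ gives $\Lambda\le4$.

Some growth with $k$ is unavoidable when $r$ is fixed. By a volume comparison, two of the vectors are at distance $\omega\le2/(k^{1/r}-1)$. For small $\lambda$, the proof of Theorem 2(b) gives the lower bound $c(\lambda/\omega^2)^{\beta/(\beta+2t)}$, with $c$ independent of $k$ and $W$.

## 5 Discussion

The latent dimension needed by the softmax learner is governed by how many treatments it must mix without involving the others. For expected regret and losses with $\beta\le1$, pairs suffice. Higher moments require larger sets, up to the $d+1$ treatments that can meet at a point.

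Several limitations remain. The results concern global minimizers, and we do not study whether gradient methods find them. The lower bounds compare embeddings at a given amount of regularization. They do not exclude that a three-dimensional embedding recovers under a much smaller penalty than those covered by Corollary 1(b). When $\nu=1$, we determine the exact exponent for the Lipschitz constraint, but only a lower bound on the risk for the Sobolev penalty. Finally, the rates do not cover the fixed Gaussian kernel used in [1], and we leave open whether losses with $\beta>1$ need more than four dimensions to attain their optimal rate.

## A Additional Results

**Lemma A.1.** Every measurable $\mathcal L:\mathcal X\times\mathcal A\to[0,1/4]$ is the worst-case loss of the sharp bounds in an IV model with a binary outcome and a $k$-level instrument.

**Lemma A.2.** Suppose that $I$ is not exposed. At any point where the scores of the treatments in $I$ differ by at most $4$, we have $\sum_{b\notin I}p_b(x,f)\ge c$.

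**Lemma A.3.** Suppose that Assumption 1 holds, $1\le j\le d+1$ and $0<\delta\le1/2$. Write $N(x)=\{y:\|y-x\|_\infty\le\delta\}$. There are measurable maps $g:\mathbb R^d\to\mathcal A$ and $D:\mathcal X\to(0,\infty]$ with the following properties.

(i) If $D(x)<\infty$, then $g$ takes at most $j$ values on $N(x)$, and each has regret at most $2D(x)^\beta$ at $x$.

(ii) If $j=d+1$, then $D\equiv8(d+1)\delta$. If $j\le d$, then

$$
P(D(X)=\infty)+\mathbb E\big[D(X)^{q\beta};D(X)<\infty\big]\le C\delta^{q\gamma_q(j)}\log^j(1/\delta).
$$

For the next lemma, let $1/h\in\mathbb N$, $\eta\in(0,1]$, $\epsilon=h^\beta/8$ and $\sigma(x)=\sin(2\pi x_1/h)$. With $\sigma_\pm$ denoting positive and negative parts, define

$$
\mathcal L(x,1)=\eta\epsilon\,\sigma_-(x),\qquad \mathcal L(x,2)=\epsilon\,\sigma_+(x),\qquad \mathcal L(x,b)=1/4\quad(b\ge3). \tag{3}
$$

A **period** is a segment $(ih,(i+1)h)\times\{x'\}$, with $0\le i<1/h$ and $x'\in[0,1]^{d-1}$. Fractions of periods refer to the uniform distribution of $(i,x')$.

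**Lemma A.4.** The loss (3) satisfies Assumption 1. For continuous $f$, put $u=\langle w_1-w_2,f\rangle$.

(i) If $u$ has no zero on a period, then $\Delta(x,g_f(x))\ge\eta\epsilon/2$ on a third of that period.

(ii) If $|u|\le1$ on a period, then $\sum_ap_a(x,f)\Delta(x,a)^q\ge\frac14(\epsilon/2)^q$ on a third of that period.

(iii) For $T>0$, the constant map $f=Tv_{\{1\}}$ has $\mathcal S_q(f)\le(\eta\epsilon)^q+ke^{-T}$.

**Lemma A.5.** Let $\nu=j\le d$, let $X$ be uniform, and let $1/h\in\mathbb N$. There is a loss with values in $[0,1/4]$ that satisfies Assumption 1 and has the following properties.

(i) For every $B$-Lipschitz $f$ with $Bh\ge6$, there is $\theta\in[0,1]$ such that

$$
\mathcal S_q(f)\ge c\,\theta\,(Bh)^{-j},\qquad \mathcal E_q(f)\ge c\,(1-\theta)\,h^{q\beta}(Bh)^{1-j}.
$$

(ii) If $h=1$, every continuous $f$ has $\sup_x\sum_ap_a(x,f)\Delta(x,a)\ge c$.

## B Proofs

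**Proof of Proposition 1.** (i) Since $\langle w_b,w_a\rangle<1$ for $b\ne a$, a multiple of $w_a$ exposes $\{a\}$. Distinct vertices of the simplex have inner product $-1/(k-1)$, so $\sum_{a\in I}w_a$ exposes $I$.

(ii) For $|I|\le j$, the function $-\prod_{a\in I}(1-\cos(\vartheta-\vartheta_a))$ is a trigonometric polynomial of degree at most $j$. It vanishes at the angles in $I$ and is at most $-(8/k^2)^{|I|}$ at the other angles. Its nonconstant coefficients, suitably scaled, form $v_I$.

(iii) By Radon's theorem, any $r+2$ of the vectors split into two sets whose convex hulls intersect. Neither set can be exposed, and the smaller has at most $\lfloor r/2\rfloor+1$ elements. ∎

**Proof of Lemma A.1.** Given $X=x$ and $Z=z\in\mathcal A$, let $P(A=z,Y=0)=1/2$ and $P(A=a,Y=1)=\pi_z(a)$, where

$$
\pi_z(z)=1/2-\mathcal L(x,z),\qquad \pi_z(a)=\mathcal L(x,z)/(k-1)\quad(a\ne z).
$$

The arm $z=a$ shows that the mean under $a$ lies in $[\pi_a(a),1/2]$. Note that $\pi_a(a)\ge1/4\ge\pi_z(a)$ for $z\neq a$.

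To attain both endpoints, let half of the patients always comply and fail under every treatment. Give the others a variable $V$, uniform on $[0,1/2]$ and independent of $Z$. In arm $z$, they take $a$ when $V\le\pi_z(a)$, and otherwise take the remaining treatments in the prescribed proportions. Let them succeed under every $b\ne a$. The choices $Y(a)=1$ and $Y(a)=\mathbf 1\{V\le\pi_a(a)\}$ both reproduce the observed law, and they attain the two endpoints. Hence $U_a=1/2$ and $L_a=1/2-\mathcal L(x,a)$ for every $a$. ∎

**Proof of Lemma A.2.** Fix $a_0\in I$, and let $E=\operatorname{span}\{w_a-w_{a_0}:a\in I\}$. No $v\in E^\perp$ satisfies $\langle w_b-w_{a_0},v\rangle<0$ for all $b\notin I$, since a multiple of it would expose $I$. By Gordan's theorem of the alternative, some convex combination of the vectors $w_b-w_{a_0}$, $b\notin I$, therefore lies in $E$. Write it as $\sum_{a\in I}\alpha_a(w_a-w_{a_0})$.

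Taking inner products with $f(x)$ shows that some $b\notin I$ has a score at most $4+4\sum_a|\alpha_a|$ below the largest score in $I$. The weight outside $I$ is thus at least a constant multiple of the weight inside $I$. ∎

**Proof of Lemma A.3.** Extend $\mathcal L$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal X$. This preserves Assumption 1. Distances in this proof are in the supremum norm.

*The cells.* Fix $h_0>0$, an integer $m\ge0$ and shifts $s_0,\dots,s_{j-1}\in\mathbb R^d$. Put $h_i=2^{-i}h_0$ for $0\le i\le m$.

The base cells are the half-open cubes of the grid $s_0+h_0\mathbb Z^d$. For $1\le l\le j-1$, let $\Gamma_{l,i}$ be the union of the boundaries of the cubes of the grid $s_l+h_i\mathbb Z^d$. The level $i$ cells of family $l$ are the nonempty intersections of these cubes with

$$
\{y:\operatorname{dist}(y,\Gamma_{l,i})\ge3(i+1)\delta\}.
$$

Label each cell by the value of $g^*$ at its center. Give base cells the lowest priority. Order the other cells by level, with deeper levels having higher priority, and break ties by family. Let $g(y)$ be the label of the cell of highest priority that contains $y$.

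*Proof of (i).* Say that a cell cuts $N(x)$ if it meets $N(x)$ without containing it. We claim that at most one cell of each family $l\ge1$ cuts $N(x)$.

Suppose that a level $i$ cell of family $l$ meets $N(x)$. Then every point of $N(x)$ is at distance at least $(3i+1)\delta$ from $\Gamma_{l,i}$. So $N(x)$ lies inside one grid cube and meets no other cell of that level. For $i'<i$ we have $\Gamma_{l,i'}\subseteq\Gamma_{l,i}$ and $3i+1>3(i'+1)$, so $N(x)$ is contained in a level $i'$ cell. Only the deepest cell meeting $N(x)$ can therefore cut it, which proves the claim.

If no cell contains $N(x)$, put $D(x)=\infty$. Otherwise, let $Q$ be the cell of highest priority that contains $N(x)$, and let $D(x)$ be the side of its grid cube. Every value of $g$ on $N(x)$ comes from $Q$ or from a cell of higher priority that cuts $N(x)$. There are at most $j-1$ cells of the latter kind.

All these cells have side at most $D(x)$, and $D(x)\ge2\delta$. Their centers are thus within $D(x)/2+\delta\le D(x)$ of $x$. By Assumption 1, their labels have regret at most $2D(x)^\beta$ at $x$.

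*Proof of (ii) for $j=d+1$.* Take $m=0$, $h_0=8(d+1)\delta$ and $s_l=8l\delta(1,\dots,1)$. Each coordinate of $x$ is at distance less than $4\delta$ from at most one of the $d+1$ shifted grids. Hence, for some $l$, the point $x$ is at distance at least $4\delta$ from all boundaries of grid $l$. A cell of that grid contains $N(x)$, and $D(x)=h_0$.

*Proof of (ii) for $j\le d$.* Take $h_0=\delta^{1/(1+q\beta)}$, and choose $m$ with $\delta\le h_m<2\delta$. Draw the shifts independently and uniformly from $[0,h_0)^d$. Put $\tau=2d(3m+4)\delta\le C\delta\log(1/\delta)$.

For fixed $x$, a given family fails to contain $N(x)$ in a level $i$ cell with probability at most $\tau/h_i$. The base grid fails with probability at most $\tau/h_0$. By independence,

$$
P(D(x)>h_i)\le(\tau/h_i)^{j-1},\qquad P(D(x)=\infty)\le(\tau/h_0)^j .
$$

Averaged over the shifts, the left side of (ii) is therefore at most

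$$
(\tau/h_0)^j+h_m^{q\beta}+\sum_{i<m}h_i^{q\beta}(\tau/h_{i+1})^{j-1}.
$$

On $[\delta,h_0]$, the function $h\mapsto h^{q\beta}(\delta/h)^{j-1}$ is largest at an endpoint. Since $h_0^{q\beta}=\delta/h_0$, its endpoint values are $\delta^{q\beta}$ and $(\delta/h_0)^j=\delta^{jq\beta/(1+q\beta)}$. The display is thus at most $C\delta^{q\gamma_q(j)}\log^j(1/\delta)$. By Fubini's theorem, some choice of shifts satisfies this bound. ∎

**Proof of Theorem 1.** Take $g$ and $D$ from Lemma A.3. Let $I(y)$ be the set of values of $g$ on the open cube $\{y':\|y'-y\|_\infty<\delta/2\}$. Put $V(y)=v_{I(y)}$ if $|I(y)|\le j$, and $V(y)=0$ otherwise. The sets $\{y:a\in I(y)\}$ are open, so $V$ is measurable.

Let $\varphi_\delta$ be a fixed smooth probability density, rescaled to have support in $\{\|y\|_\infty<\delta/2\}$. Define

$$
f=T\,\varphi_\delta*V,\qquad T=\log k+q\beta\log(1/\delta).
$$

Then $|\partial^\alpha f|\le C_\alpha\Lambda T\delta^{-|\alpha|}$, with $\Lambda$ as in Remark 4.1.

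Suppose that $D(x)<\infty$. If $\|y-x\|_\infty<\delta/2$, then $g(x)\in I(y)\subseteq g(N(x))$, and in particular $|I(y)|\le j$. For $b\notin g(N(x))$, it follows that $\langle w_{g(x)}-w_b,V(y)\rangle\ge1$. Averaging over $y$ gives $p_b(x,f)\le e^{-T}$. Consequently,

$$
\sum_ap_a(x,f)\Delta(x,a)^q\le2^qD(x)^{q\beta}+2^q\delta^{q\beta}.
$$

Where $D(x)=\infty$, the left side is at most $2^q$. Lemma A.3(ii) completes the proof. ∎

**Proof of Lemma A.4.** The functions $\sigma_\pm$ change by at most $\min\{1,2\pi\|x-x'\|_\infty/h\}$ between $x$ and $x'$, which gives Assumption 1. The smallest loss is zero, so $\Delta=\mathcal L$. Each of the sets $\{\sigma\ge1/2\}$ and $\{\sigma\le-1/2\}$ occupies a third of every period. On the first, every treatment except 1 has regret at least $\epsilon/2$. On the second, every treatment except 2 has regret at least $\eta\epsilon/2$.

If $u$ has no zero on a period, then one of treatments 1 and 2 is never selected there, which proves (i). If $|u|\le1$, then $p_1\le e/(1+e)<3/4$, which proves (ii). Under the map in (iii), each $b\ne1$ has weight at most $e^{-T}$. ∎

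**Proof of Theorem 2.** (a) Apply Theorem 1 with $j=2$ and $q=1$, for which $\gamma_1(2)=\beta$. This gives

$$
\min J_\lambda\le C(\delta^\beta+\lambda\delta^{-2t})\log^2(1/\delta).
$$

Choose $\delta=\lambda^{1/(\beta+2t)}$ and use (1).

(b) If $\nu=1$, relabel the treatments so that $\{1,2\}$ is not exposed. Otherwise, take any pair. Put $\omega=|w_1-w_2|$.

Use the loss (3) with $\eta=1/(400K)$. We will choose $h$ so that $1/h$ is a multiple of $t$ and $\epsilon$ is of order $\lambda^\kappa$. Since $\kappa<1$, Lemma A.4(iii) with $T=2\log(1/\epsilon)$ gives, for small $\lambda$,

$$
\min J_\lambda\le\eta\epsilon+k\epsilon^2+C\lambda\log^2(1/\epsilon)\le2\eta\epsilon .
$$

For a sufficiently small $c$, every $f$ in the statement therefore satisfies

$$
J_\lambda(f)\le\epsilon/100. \tag{4}
$$

We show that $u=\langle w_1-w_2,f\rangle$ has no zero on a fraction at least $1/(4t)$ of the periods. Lemma A.4(i) then gives $\mathcal E_1(f)\ge\eta\epsilon/(24t)$, as required.

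Suppose otherwise. On each line, group the periods into blocks of $t$ consecutive periods. On at least three quarters of the blocks, $u$ has $t$ distinct zeros. By (4), $\int|\partial_1^tu|^2\le\omega^2\epsilon/\lambda$. Markov's inequality shows that the average of $|\partial_1^tu|^2$ is at most $4\omega^2\epsilon/\lambda$ on at least three quarters of the blocks. Both properties hold on at least half of the blocks, which we call good.

On almost every line, $u$ belongs to the one-dimensional Sobolev space of order $t$, and hence to $C^{t-1}$. By Rolle's theorem, each of $u,\partial_1u,\dots,\partial_1^{t-1}u$ vanishes somewhere in a good block. Repeated integration gives, on that block,

$$
|u|\le M,\qquad |\partial_1u|\le\frac{M}{th},\qquad M=2\omega(th)^t\sqrt{\epsilon/\lambda}. \tag{5}
$$

For the exponent $\beta/(\beta+2t)$, take $h$ to be a sufficiently small constant times $(\lambda/\omega^2)^{1/(\beta+2t)}$, so that $M\le1$. By Lemma A.4(ii),

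$$
\mathcal S_1(f)\ge\frac12\cdot\frac13\cdot\frac\epsilon8=\frac{\epsilon}{48},
$$

which contradicts (4).

Now let $\nu=1$. By (5), each good block contains an interval of relative length $\min\{1,1/M\}$, adjacent to a zero of $u$, on which $|u|\le1$. There, Lemma A.2 puts weight at least $c$ on treatments with regret $1/4$. Thus

$$
\mathcal S_1(f)\ge c\min\{1,1/M\}.
$$

We have $M^2\epsilon^2=Ch^{3\beta+2t}/\lambda$. Taking $h$ to be a sufficiently small constant times $\lambda^{1/(3\beta+2t)}$ makes $M\epsilon$ as small as we wish. For small $\lambda$, this again contradicts (4). ∎

**Proof of Theorem 3.** Put $\ell_f(x)=\sum_ap_a(x,f)\Delta(x,a)\in[0,2]$. Write $P$ and $P_n$ for population and sample averages. If $\sup|f-f'|\le1/2$, then each softmax weight changes by a factor of at most $e$. Hence

$$
\ell_f\le e\,\ell_{f'}\qquad\text{and}\qquad \ell_{f'}\le e\,\ell_f. \tag{6}
$$

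We use the entropy bound of Birman and Solomjak [17]: for $t>d/2$, the unit ball of $\mathcal F$ has an $\varepsilon$-net in the supremum norm with log-cardinality at most $C\varepsilon^{-d/t}$. For each integer $m\ge0$, choose a $1/2$-net $\mathcal N_m$ of the ball of radius $2^m$ such that

$$
H_m:=\log|\mathcal N_m|+m+1\le C2^{md/t}.
$$

The inequality $e^{-y}\le1-y/2$ on $[0,1]$ implies $\mathbb E\exp\{n(P\ell_{f'}/4-P_n\ell_{f'}/2)\}\le1$ for each fixed $f'$. Therefore

$$
G=\sup_m\max_{f'\in\mathcal N_m}\big\{n(P\ell_{f'}/4-P_n\ell_{f'}/2)-H_m\big\}
$$

satisfies $\mathbb EG_+\le\mathbb Ee^G\le\sum_me^{-m-1}\le1$.

Given $f$, take the least $m$ with $\|f\|\le2^m$ and a nearest point of $\mathcal N_m$. Using (6) twice, we obtain, simultaneously for all $f\in\mathcal F$,

$$
P\ell_f\le2e^2P_n\ell_f+\frac Cn\big(1+\|f\|^{d/t}+G_+\big).
$$

Since $d/t<2$, Young's inequality gives $Cn^{-1}\|f\|^{d/t}\le\lambda\|f\|^2+C'\xi_n(\lambda)$. Thus

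$$
J_\lambda(f)\le15\big(P_n\ell_f+\lambda\|f\|^2\big)+C\xi_n(\lambda)+CG_+/n. \tag{7}
$$

Subtracting $P_n\min_b\mathcal L(\cdot,b)$ from the empirical objective does not change its minimizers. It follows that

$$
P_n\ell_{\hat f}+\lambda\|\hat f\|^2\le P_n\ell_{f_\lambda}+\lambda\|f_\lambda\|^2+2P_n\max_a|\hat{\mathcal L}(\cdot,a)-\mathcal L(\cdot,a)| .
$$

The right side has expectation $\min J_\lambda+2\rho_n$. Apply (7) to $\hat f$ and take expectations. ∎

**Proof of Corollary 1.** In (a), both $\lambda^{\beta/(\beta+2t)}$ and $\xi_n(\lambda)$ are of order $n^{-\beta/(\beta+d)}$. Combine (1), Theorem 2(a) and Theorem 3.

In (b), Theorem 3 and Markov's inequality show that, with probability at least $1/2$,

$$
J_\lambda(\hat f)\le30\min J_\lambda+60\rho_n+2C\xi_n(\lambda).
$$

If the constant in the hypothesis is small enough, Theorem 2(b) applies on this event. ∎

**Proof of Lemma A.5.** *The loss.* Choose a set $I$ of $j+1$ treatments that is not exposed. Identify $\mathbb R^j$ isometrically with the vectors in $\mathbb R^I$ whose entries sum to zero, by a map $\zeta\mapsto(\langle e_a,\zeta\rangle)_{a\in I}$ with $|e_a|\le1$. Such a vector has at most $j$ positive entries, and they sum to half of its $\ell_1$ norm. Hence

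$$
\max_{a\in I}\langle e_a,\zeta\rangle\ge|\zeta|/(2j). \tag{8}
$$

Put $\zeta_i(x)=\operatorname{dist}(x_i,2h\mathbb Z)-h/2$ for $i\le j$, and define

$$
\mathcal L(x,a)=\frac18-\frac{h^{\beta-1}}{8\sqrt j}\langle e_a,\zeta(x)\rangle\quad(a\in I),\qquad
\mathcal L(x,b)=\frac14\quad(b\notin I).
$$

Since $|\zeta|\le\sqrt j\,h/2$ and $|\zeta(x)-\zeta(x')|\le\sqrt j\min\{h,\|x-x'\|_\infty\}$, this loss takes values in $[0,1/4]$ and satisfies Assumption 1. Treatments outside $I$ have regret at least $1/8$. By (8),

$$
\Delta(x,a)\ge ch^\beta\qquad\text{if }a\in I,\quad \langle e_a,\zeta(x)\rangle\le0,\quad |\zeta(x)|\ge h/12. \tag{9}
$$

*Proof of (i).* Fix the last $d-j$ coordinates, and divide the remaining slice into $h^{-j}$ cubes of side $h$. On each cube, $\zeta$ is an isometric coordinate ranging over $[-h/2,h/2]^j$.

Let $F(\zeta)\in\mathbb R^j$ represent the scores of the treatments in $I$, after subtracting their mean. This map is $B'$-Lipschitz with $B'=\sqrt{j+1}\,B$, and $1/B'\le h/6$. We distinguish two cases.

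*Case 1: $|F(\zeta_0)|\le1$ for some $|\zeta_0|\le h/3$.* Then $|F|\le2$ on the ball of radius $1/B'$ around $\zeta_0$, which lies in the cube. On this ball, the scores in $I$ differ by at most $4$. By Lemma A.2, the integral of $\sum_ap_a\Delta^q$ over the cube is at least $cB^{-j}$.

*Case 2: $|F|>1$ on $\{|\zeta|\le h/3\}$.* Let $R\in[h/6,h/3]$. Apply Brouwer's fixed point theorem to $\zeta\mapsto-RF(\zeta)/|F(\zeta)|$ on the ball of radius $R$. We obtain $\zeta_R$ with

$$
|\zeta_R|=R,\qquad F(\zeta_R)=-M\zeta_R/R,\qquad M=|F(\zeta_R)|>1 .
$$

Let $|\zeta-\zeta_R|\le1/(8jB')$, and let $a$ have the largest score within $I$ at $\zeta$. We have $|F(\zeta)-F(\zeta_R)|\le M/(8j)$, so (8) gives

$$
\langle e_a,F(\zeta_R)\rangle\ge\frac{7M}{16j}-\frac{M}{8j}\ge\frac{M}{4j}.
$$

Thus $\langle e_a,\zeta_R\rangle\le-R/(4j)$. Since $1/B'\le R$, it follows that $\langle e_a,\zeta\rangle\le0$ and $|\zeta|\ge h/12$. The rule $g_f$ selects either such an $a$ or a treatment outside $I$. By (9), its regret is at least $ch^\beta$ throughout this small ball.

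Radii $R$ spaced $1/B'$ apart give at least $B'h/6$ disjoint balls of this kind inside the cube. The integral of $\Delta(x,g_f(x))^q$ over the cube is therefore at least $ch^{q\beta}(Bh)B^{-j}$.

Let $\theta$ be the fraction of cubes in Case 1, averaged over the slices. Summing over cubes and integrating over slices proves (i).

*Proof of (ii).* In Case 1, apply Lemma A.2 at $\zeta_0$. In Case 2, the fixed point $\zeta_{1/3}$ exists by continuity alone. There, a treatment with the largest score in $I$ has $\langle e_a,\zeta_{1/3}\rangle<0$. So the selected treatment has regret at least $c$ and weight at least $1/k$. ∎

**Proof of Theorem 4.** Apply Theorem 1 with $j=\min\{\nu,d+1\}$ and $\delta=C_0(\log B)/B$. If $C_0$ and $B$ are large, the resulting map belongs to $\mathcal F_B$. Hence

$$
\mathcal S_q(f_B)\le CB^{-q\gamma}(\log B)^{q+d+1}, \tag{10}
$$

and (1) gives the upper bound.

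For the lower bound, first suppose that $\gamma=\beta$. Use the loss (3) with $h=1/\lceil2B\rceil$ and $\eta=1/200$. For large $B$, Lemma A.4(iii) with $T=2q\log(1/\epsilon)$ gives $\mathcal S_q(f_B)\le2(\eta\epsilon)^q$.

The function $u=\langle w_1-w_2,f_B\rangle$ is $2B$-Lipschitz, so $|u|\le1$ on every period in which it has a zero. By Lemma A.4(ii), the fraction of these periods is at most $24(2\eta)^q<1/2$. Lemma A.4(i) now gives

$$
\mathcal E_q(f_B)\ge(\eta\epsilon/2)^q/6\ge cB^{-q\beta}.
$$

Next suppose that $\gamma<\beta$. Then $j=\nu\le d$ and $q\gamma=jq\beta/(1+q\beta)$. Use the loss of Lemma A.5 with

$$
1/h=\big\lceil B^{1/(1+q\beta)}(\log B)^{q+d+2}\big\rceil .
$$

For large $B$, we have $Bh\ge6$. Lemma A.5(i) and (10) imply $\theta\le C(Bh)^j\mathcal S_q(f_B)\le C/\log B\le1/2$. The second inequality of Lemma A.5(i) then yields

$$
\mathcal E_q(f_B)\ge c\,h^{q\beta}(Bh)^{1-j}\ge cB^{-q\gamma}(\log B)^{-C}.
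$$

∎

**Proof of Proposition 2.** If $\nu>d$, let $\delta\to0$ in the last statement of Theorem 1, with $q=1$. If $\nu\le d$, use Lemma A.5(ii). ∎

**Proof of Corollary 2.** We have $\gamma_q(\nu)=\beta$ exactly when $\nu\ge j$, where $j=\min\{\lceil q\beta\rceil,d\}+1$. In Proposition 2, the corresponding condition is $\nu\ge j$ with $j=d+1$. By Proposition 1, an embedding with $\nu\ge j$ exists exactly when $r\ge\min\{k-1,2j\}$. ∎
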